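# Dimension Reduction without Accurate Singular Vectors: Convergence and Gap-Free Rates of the Proximal Iteratively Reweighted Nuclear Norm Method

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the proximal iteratively reweighted nuclear norm method with extrapolation and line search of Ge, Zhang, Zhang and Cui. Their convergence theorem needs a monotone line search and a reduction subspace that contains the leading singular vectors exactly. We remove both requirements for coercive problems whose loss and concave penalty have Lipschitz derivatives. Our main rule updates the subspace with one block power step per iteration, a fixed guard band and an occasional random probe. Under the Kurdyka–Łojasiewicz (KL) property, the iterates converge almost surely to a critical point, with the usual rate for every KL exponent in $(0,1)$. For exponent $1/2$ and a given KL constant, the linear factor depends on neither the matrix size nor any spectral gap, and strict complementarity is not assumed. For definable data, subspaces of dimension at most $2\operatorname{rank}X^k+1$ already give almost sure convergence to a critical point. An example shows that, for general subspaces of this simpler kind, the linear rate can fail without strict complementarity.

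**Keywords:** nonconvex and nonsmooth optimization; iteratively reweighted nuclear norm; dimension reduction; nonmonotone line search; convergence analysis

**MSC:** 49M37; 65K05; 90C26

## 1. Introduction

### 1.1. Problem Description

For $m\le n$, consider

$$\min_{X\in\mathbb R^{m\times n}}\ \Psi(X):=f(X)+\sum_{i=1}^m g(\sigma_i(X)),\tag{1}$$

where $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ are the singular values of $X$. The loss $f$ may be nonconvex, and $\nabla f$ is $L$-Lipschitz. The penalty $g:[0,\infty)\to\mathbb R$ is concave and nondecreasing, $g'$ is $L_g$-Lipschitz, and $\lambda:=g'(0)>0$. Matrix completion with the Log penalty is a typical instance.

### 1.2. Related Work

Reweighted nuclear norm methods for (1) go back to Lu et al. [2]. Ge, Zhang, Zhang and Cui [1] combined two extrapolation steps with a line search of Zhang–Hager type [3], and called the method PIRNNE-LS. Their main result [1, Theorem 2] assumes that the line search is eventually monotone and that a potential function is KL. It gives convergence of the whole sequence, with a linear rate for KL exponents at most $1/2$.

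For exact proximal steps, the monotonicity restriction is now well understood. Qian et al. [4] and Kanzow and Lehmann [5] proved convergence and rates for Zhang–Hager schemes. Yang, Hu and Liu [6] included extrapolation and a concave term. The results of [5,6] need only a locally Lipschitz gradient and no coercivity, a direction that we do not pursue.

An exact step requires an SVD. Following Phan and Nguyen [7], the authors of [1] decompose a smaller matrix $Q^\top W$ in place of the matrix $W$ to be thresholded. Their Lemma 2, however, assumes that the span of $Q$ contains every left singular vector of $W$ that survives thresholding. A few power steps do not in general produce such a $Q$.

The closest works on inexact reduction are the following.

- Hsieh and Olsen [8] used warm-started power iterations for the convex nuclear norm, and Yao et al. [9] did so for nonconvex penalties. In [9], cluster points are shown to be critical under the extra hypothesis that the inner solver returns its input only at an exact fixed point.
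- Lee et al. [10] treat convex problems, with errors that must tend to zero. Their implementation keeps a thresholded singular vector and adds random perturbations.
- Garber [11] showed, for convex problems, that exact partial SVDs suffice locally. Their rank is determined by gaps in the spectrum of the optimal gradient.

To our knowledge, no earlier result retains the conclusions of [1, Theorem 2] for problem (1) with a fixed number of block products per iteration.

### 1.3. Our Contribution

We assume throughout that $\Psi$ is coercive, as in [1], and allow the nonmonotone line search.

- We give a *guarded rule* for the subspaces, with one parameter $\gamma\in(0,1)$ and no vanishing tolerance. If $\Psi$ is KL, the iterates almost surely have finite length and converge to a critical point. The usual KL rates hold. For the desingularizing function $\rho\sqrt s$, the linear factor is at most $1-c\gamma^8/(1+\rho^2)$, where $c$ depends only on $L$, $L_g$ and the line search parameters (Theorem 2). Taking the whole space as the subspace recovers [1, Theorem 2].
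- Without the KL property, the same rule almost surely has only critical cluster points. It reaches an $\varepsilon$-critical point in $O(\varepsilon^{-2}+\log^2m)$ expected iterations, with a constant determined by $\gamma$, the parameters and bounds on the initial level set (Theorem 1).
- For definable data, the iterates converge for *every* sequence of subspaces containing the columns of $X^k$ and $\nabla f(X^k)(X^k)^\top$. One Gaussian column makes the limit critical almost surely. The KL rates hold at strictly complementary critical limits (Theorem 3), and can fail at other critical limits (Section 5).

The main difficulty is that the usual relative error condition need not hold at individual iterations. We prove a cumulative version of it, using a subgradient bound that involves no spectral gap.

Section 2 collects the background and Section 3 states the method. Section 4 contains the analysis, Section 5 the example and Section 6 the conclusions.

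## 2. Preliminaries

### 2.1. Basic Concepts in Variational and Convex Analysis

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\mathbb B$ for the spectral unit ball. The orthogonal projector onto a subspace $\mathcal U$ is $P_{\mathcal U}$, and $P^\perp:=I-P$. We use Mirsky's inequality $\|\sigma(X)-\sigma(Y)\|\le\|X-Y\|$.

The map $\mathcal T_\kappa$ replaces each singular value $\sigma$ by $(\sigma-\kappa)_+$. It is nonexpansive, and $\|\mathcal T_\kappa(M)\|=\operatorname{dist}(M,\kappa\mathbb B)$. Multiplying $M$ by a projector on either side does not increase this distance.

For a compact SVD $X=U\Sigma V^\top$, each of the following is equivalent to $S\in\lambda\partial\|X\|_*$:

- $\|S\|_2\le\lambda$ and $\langle S,X\rangle=\lambda\|X\|_*$;
- $\|S\|_2\le\lambda$, $SV=\lambda U$ and $S^\top U=\lambda V$.

Following Yao and Kwok [12], put $H(X):=\lambda\|X\|_*-\sum_ig(\sigma_i(X))$. The function $\psi(t):=\lambda|t|-g(|t|)$ is even and differentiable, and both $\psi$ and $L_gt^2/2-\psi$ are convex. By Lewis [13], $H$ and $L_g\|\cdot\|^2/2-H$ are convex, and

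$$\nabla H(X)=U\operatorname{diag}\big(\lambda-g'(\sigma_i(X))\big)V^\top .$$

Hence $\nabla H$ is $L_g$-Lipschitz. The map $G:=\nabla H-\nabla f$ is therefore $(L+L_g)$-Lipschitz, and the limiting subdifferential of $\Psi$ is

$$\partial\Psi(X)=\lambda\partial\|X\|_*-G(X).$$

The function $s(X):=\operatorname{dist}(0,\partial\Psi(X))$ is lower semicontinuous. We call $X$ *critical* if $s(X)=0$.

**Assumption 1.** $\Psi(X)\to\infty$ as $\|X\|\to\infty$.

### 2.2. Kurdyka–Łojasiewicz Property

Let $\Phi_\eta$ be the set of continuous concave functions $\varphi:[0,\eta)\to[0,\infty)$ with $\varphi(0)=0$ that are $C^1$ on $(0,\eta)$ with $\varphi'>0$.

**Definition 1.** A continuous function $F$ has the *KL property* at $\bar x$ if, for some $\eta>0$ and $\varphi\in\Phi_\eta$,

$$\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1\tag{2}$$

for all $x$ near $\bar x$ with $0<F(x)-F(\bar x)<\eta$. It is a *KL function* if this holds at every point. If $\varphi(s)=\rho s^{1-\theta}$ with $\theta\in(0,1)$, we speak of *exponent* $\theta$ and *constant* $\rho$.

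Continuous functions definable in an o-minimal structure are KL functions [14]. Least squares losses and the Log, ETP, Geman and Laplace penalties are definable in a common structure.

**Lemma 1** ([15, Lemma 6]). *If a KL function $F$ is constant on a compact set $\Omega$, then there are $\eta$ and $\varphi\in\Phi_\eta$ such that (2) holds for all $\bar x\in\Omega$ and all $x$ in a neighborhood of $\Omega$ with $0<F(x)-F(\bar x)<\eta$.*

## 3. The Proposed Method

Write $\Delta_k:=X^k-X^{k-1}$, $G^k:=G(X^k)$, $s_k:=s(X^k)$ and $w_i^k:=g'(\sigma_i(X^k))$. Algorithm 1 is PIRNNE-LS with the step restricted to a subspace $\mathcal S_k\subseteq\mathbb R^m$.

---

**Algorithm 1.** PIRNNE-LS on subspaces

Choose $\eta_1,\eta_2,\tau,p_{\min},\delta\in(0,1)$, $d>0$, $\alpha_{\max},\beta_{\max}\ge0$ and $0<\mu_{\min}\le\frac{1-\delta}{L+2d}\le\mu_{\max}$. Set $X^{-1}=X^0$ and $R_0=E_0=\Psi(X^0)$. For $k=0,1,\dots$:

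**Step 1.** Choose $\mathcal S_k\supseteq\operatorname{range}X^k$, with orthonormal basis $Q_k$ and projector $P_k$. Choose $\alpha_k\in[0,\alpha_{\max}]$, $\beta_k\in[0,\beta_{\max}]$ and $\mu_k\in[\mu_{\min},\mu_{\max}]$.

**(1a)** Put $Y^k=X^k+\alpha_k\Delta_k$ and $Z^k=X^k+\beta_k\Delta_k$.

**(1b)** Compute the ordered SVD $Q_k^\top(Y^k-\mu_k\nabla f(Z^k))=\sum_i\tilde\sigma_i\tilde u_i\tilde v_i^\top$, and put

$$X^{k+1}=\sum_i(\tilde\sigma_i-\mu_kw_i^k)_+\,Q_k\tilde u_i\tilde v_i^\top,\qquad E_{k+1}=\Psi(X^{k+1})+\frac{\delta}{4\mu_k}\|\Delta_{k+1}\|^2 .$$

**(1c)** Go to Step 2 if

$$E_{k+1}\le R_k-\tfrac d2\|\Delta_{k+1}\|^2.\tag{3}$$

Otherwise replace $(\alpha_k,\beta_k,\mu_k)$ by $(\eta_1\alpha_k,\eta_2\beta_k,\max\{\tau\mu_k,\mu_{\min}\})$ and return to (1a).

**Step 2.** Choose $p_k\in[p_{\min},1]$ and put $R_{k+1}=p_kE_{k+1}+(1-p_k)R_k$.

---

The weights $w_i^k$ are nonnegative and nondecreasing in $i$. By the weighted thresholding formula [2], applied to $Q_k^\top X$, the matrix $X^{k+1}$ minimizes

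$$\mathcal M_k(X):=\Psi(X^k)+\sum_iw_i^k\big(\sigma_i(X)-\sigma_i(X^k)\big)+\langle\nabla f(Z^k),X-X^k\rangle+\frac{\|X-Y^k\|^2-\|X^k-Y^k\|^2}{2\mu_k}$$

over all $X$ with $\operatorname{range}X\subseteq\mathcal S_k$.

For the guarded rule, fix $\gamma\in(0,1)$ and define

$$h:=\frac{\gamma\lambda}6,\qquad\kappa_i:=(1-\gamma)\lambda+ih\ \ (0\le i\le5),\qquad\nu:=1-\frac\gamma6,\qquad\ell:=\Big\lceil\frac6\gamma\log\frac{3m}\gamma\Big\rceil .$$

Then $\nu^\ell\le\gamma/(3m)$. The interval $[\kappa_0,\lambda]$ is the *guard band*. The levels $\kappa_1,\dots,\kappa_5$ are used only in the proofs.

---

**Algorithm 2.** The guarded rule for $\mathcal S_k$

Start with $\mathcal U_0=\{0\}$. At iteration $k$:

**Step 1.** If $\ell\nmid k$, put $\mathcal V_k=\mathcal U_k$. If $k=j\ell$, do the following.

**(1a)** Let $\mathcal U'$ be spanned by the left singular vectors of $P_{\mathcal U_k}G^k$ whose singular values exceed $\kappa_0$.

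**(1b)** Put $\widehat G=P_{\mathcal U'}^\perp G^k$. Draw $z_j\sim N(0,I_m)$ independently of the past, compute $y=(\widehat G\widehat G^\top)^\ell z_j$, and put $\mathcal V_k=\mathcal U'+\operatorname{span}\{y\}$.

**Step 2.** Put $\mathcal U_{k+1}=G^k(G^k)^\top\mathcal V_k$, and take any $\mathcal S_k\supseteq\mathcal U_{k+1}+\operatorname{range}X^k$.

---

We call the rule *minimal* if equality holds in the last inclusion. All free choices may depend measurably on the past. Guard vectors are a classical device in subspace iteration, and (1b) is the power method with a random start [16].

**Remark 1.** The matrix $\nabla H(X^k)$ is available in factored form, so products with $G^k$ reduce to products with $\nabla f(X^k)$. Step 2 of Algorithm 2 takes two block products. Its Step 1 takes one block product, one small SVD and $2\ell$ matrix–vector products, once every $\ell$ iterations. Each trial of Algorithm 1 takes one block product and the SVD of a $\dim\mathcal S_k\times n$ matrix. The small SVDs are assumed exact.

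## 4. Convergence Analysis

Assumption 1 is in force. The positive constants $a,c,c_0,c_1,\dots$ depend only on $L$, $L_g$ and the parameters in the first line of Algorithm 1.

### 4.1. Estimates Valid for All Subspaces

Put $D=X-X^k$. The concavity of $g$ and the Lipschitz continuity of $\nabla f$ give

$$\Psi(X)\le\mathcal M_k(X)-\Big(\frac1{2\mu_k}-\frac L2\Big)\|D\|^2+\Big(\frac{\alpha_k}{\mu_k}+L\beta_k\Big)\|D\|\|\Delta_k\|.\tag{4}$$

Using also the Lipschitz continuity of $g'$ and Mirsky's inequality, we get

$$|\Psi(X)-\mathcal M_k(X)|\le c_0(\|D\|^2+\|\Delta_k\|^2).\tag{5}$$

**Lemma 2.** *The number of trials in each iteration is bounded uniformly in $k$. Moreover, $\Psi(X^k)\le E_k\le R_k$, the sequence $\{R_k\}$ decreases to a limit $\Psi_*$, and $\{X^k\}$ is bounded. With $\xi_k:=\sqrt{R_k-R_{k+1}}$, there are constants $c_1$ and $a\ge1$ such that*

$$\|\Delta_{k+1}\|\le c_1\xi_k,\qquad0\le R_k-\Psi(X^{k+1})\le a\xi_k^2,\qquad\sum_k\xi_k^2\le\Psi(X^0)-\min\Psi.\tag{6}$$

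*In particular, $\Delta_k\to0$ and $\Psi(X^k)\to\Psi_*$.*

**Proof.** Suppose that $E_k\le R_k$, as is true for $k=0$. Since $\operatorname{range}X^k\subseteq\mathcal S_k$, each trial point satisfies $\mathcal M_k(X^{k+1})\le\mathcal M_k(X^k)=\Psi(X^k)$. After boundedly many trials, $\mu_k=\mu_{\min}$. Since $\frac{2-\delta}{4\mu_{\min}}-\frac{L+d}2\ge\frac d2$, inequality (4) then yields

$$E_{k+1}+\frac d2\|\Delta_{k+1}\|^2-E_k\le-\frac d2\|\Delta_{k+1}\|^2+\Big(\frac{\alpha_k}{\mu_{\min}}+L\beta_k\Big)\|\Delta_{k+1}\|\|\Delta_k\|-\frac{\delta\|\Delta_k\|^2}{4\mu_{\max}} .$$

The right side is nonpositive once $(\alpha_k/\mu_{\min}+L\beta_k)^2\le d\delta/(2\mu_{\max})$, which again takes boundedly many trials. So (3) is reached, and $E_{k+1}\le R_{k+1}\le R_k$. The iterates thus stay in the compact set $\{\Psi\le\Psi(X^0)\}$.

Finally,

$$\xi_k^2=p_k(R_k-E_{k+1})\ge\frac{p_{\min}d}2\|\Delta_{k+1}\|^2,\qquad R_k-\Psi(X^{k+1})=\frac{\xi_k^2}{p_k}+\frac{\delta\|\Delta_{k+1}\|^2}{4\mu_k}.$$

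These give (6). $\square$

**Lemma 3.** *There is $S^{k+1}\in\lambda\partial\|X^{k+1}\|_*$ such that*

$$\|P_kG^{k+1}-S^{k+1}\|\le\omega_{k+1}:=c_2(\|\Delta_{k+1}\|+\|\Delta_k\|).\tag{7}$$

*Consequently, the following hold.*

*(i) If $\kappa<\lambda$ and at most $q$ singular values of $G^{k+1}$ exceed $\kappa$, then $\operatorname{rank}X^{k+1}\le q+\omega_{k+1}^2/(\lambda-\kappa)^2$.*

*(ii) Let $X^{k+1}=U\Sigma V^\top$ be a compact SVD, and put $G_\perp^{k+1}:=(I-UU^\top)G^{k+1}(I-VV^\top)$. Then*

$$s_{k+1}\le2\omega_{k+1}+\|P_k^\perp G^{k+1}V\|+\operatorname{dist}(G_\perp^{k+1},\lambda\mathbb B).\tag{8}$$

**Proof.** Put $T_i=Q_k\tilde u_i\tilde v_i^\top$ and $\mathcal I=\{i:\tilde\sigma_i>\mu_kw_i^k\}$. Since the weights are nondecreasing, $\sigma_i(X^{k+1})=(\tilde\sigma_i-\mu_kw_i^k)_+$ for $i\le\dim\mathcal S_k$. For $i\notin\mathcal I$ we have $\tilde\sigma_i/\mu_k\le w_i^k\le\lambda$. Hence

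$$S^{k+1}:=\lambda\sum_{i\in\mathcal I}T_i+\sum_{i\notin\mathcal I}\frac{\tilde\sigma_i}{\mu_k}T_i\in\lambda\partial\|X^{k+1}\|_* .$$

Using $\nabla H(X^{k+1})=\sum_{i\in\mathcal I}(\lambda-w_i^{k+1})T_i$, we find

$$P_kG^{k+1}-S^{k+1}=P_k\Big(\nabla f(Z^k)-\nabla f(X^{k+1})+\frac{X^{k+1}-Y^k}{\mu_k}\Big)+\sum_{i\in\mathcal I}(w_i^k-w_i^{k+1})T_i .$$

The last sum has norm at most $L_g\|\Delta_{k+1}\|$, and (7) follows.

(i) At least $\operatorname{rank}X^{k+1}$ singular values of $S^{k+1}$ equal $\lambda$, while $\sigma_i(P_kG^{k+1})\le\kappa$ for $i>q$. Apply Mirsky's inequality.

(ii) Drop the indices. Let $M$ be the projection of $G_\perp$ onto $\lambda\mathbb B$. Then $\lambda UV^\top+M\in\lambda\partial\|X\|_*$, and

$$G-\lambda UV^\top-M=U(G^\top U-\lambda V)^\top+(I-UU^\top)(GV-\lambda U)V^\top+(G_\perp-M).$$

Since $PU=U$, inequality (7) gives $\|G^\top U-\lambda V\|\le\omega$ and $\|GV-\lambda U\|\le\omega+\|P^\perp GV\|$. $\square$

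### 4.2. Subsequential Convergence and Complexity

We measure how well a subspace $\mathcal U$ fits a matrix $G$ by

$$\operatorname{res}(G,\mathcal U):=\|P_{\mathcal U}^\perp G\|_2,\qquad\operatorname{err}(G,\mathcal U):=\|P_{\mathcal U}^\perp\mathcal T_{\kappa_4}(G)\|,\qquad J(G,\mathcal U):=\operatorname{dist}(P_{\mathcal U}G,\kappa_0\mathbb B).$$

All three are $1$-Lipschitz in $G$. Enlarging $\mathcal U$ cannot increase the first two or decrease the third. In terms of the singular values $\sigma_i$ and left singular vectors $u_i$ of $G$,

$$\operatorname{err}(G,\mathcal U)^2=\sum_i(\sigma_i-\kappa_4)_+^2\|P_{\mathcal U}^\perp u_i\|^2.\tag{9}$$

The next bound involves neither the rank of the iterate nor any gap in the spectrum.

**Lemma 4.** $s_{k+1}\le9\gamma^{-1}\omega_{k+1}+42\gamma^{-2}\operatorname{err}(G^{k+1},\mathcal S_k)$.

**Proof.** Drop the indices in Lemma 3 and put $\Xi=PG-S$, so that $\|\Xi\|\le\omega$. Let $\Pi_+$ project onto the right singular vectors of $G$ with singular values above $\kappa_5$, and put $\Pi_-=I-\Pi_+$. For $\sigma>\kappa_5$ we have $\sigma/(\sigma-\kappa_4)\le6/\gamma$. So (9) gives

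$$e':=\|P^\perp G\Pi_+\|\le6\gamma^{-1}\operatorname{err}(G,\mathcal S).$$

Since $S\Pi_+\in\lambda\mathbb B$,

$$\operatorname{dist}(G_\perp,\lambda\mathbb B)\le\operatorname{dist}(G,\lambda\mathbb B)=\operatorname{dist}(G\Pi_+,\lambda\mathbb B)\le\|(G-S)\Pi_+\|\le\omega+e'.$$

Next, the relations $S^\top U=\lambda V$, $SV=\lambda U$ and $PU=U$ give

$$\lambda^2V=G^\top PGV-G^\top\Xi V-\lambda\Xi^\top U.$$

Multiply by $\Pi_-$. Because $\Pi_-G^\top G\Pi_+=0$,

$$\Pi_-G^\top PG=\Pi_-G^\top PG\Pi_--\Pi_-G^\top P^\perp G\Pi_+ .$$

As $\|G\Pi_-\|_2\le\kappa_5$, the number $x:=\|\Pi_-V\|$ satisfies

$$\lambda^2x\le\kappa_5^2x+\kappa_5e'+(\kappa_5+\lambda)\omega .$$

Since $\lambda-\kappa_5=h$, this gives $x\le(e'+\omega)/h$. Therefore $\|P^\perp GV\|\le e'+\kappa_5x\le6\gamma^{-1}(e'+\omega)$. Insert both bounds in (8). $\square$

**Lemma 5.** *Let $G\in\mathbb R^{m\times n}$ and let $\mathcal U\subseteq\mathbb R^m$ be a subspace.*

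*(i) For $\mathcal U^+=GG^\top\mathcal U$, we have $\operatorname{res}(G,\mathcal U^+)\le\operatorname{res}(G,\mathcal U)$ and $J(G,\mathcal U^+)\ge J(G,\mathcal U)$. If $\operatorname{res}(G,\mathcal U)\le\kappa_3$, then $\operatorname{err}(G,\mathcal U^+)\le\nu^2\operatorname{err}(G,\mathcal U)$.*

*(ii) Let $\mathcal U'$ be spanned by the left singular vectors of $P_{\mathcal U}G$ with singular values above $\kappa_0$. Then $J(G,\mathcal U')=J(G,\mathcal U)$. If $\operatorname{res}(G,\mathcal U')\le\kappa_2$, then $\operatorname{err}(G,\mathcal U')\le2\gamma^{-1}\operatorname{err}(G,\mathcal U)$.*

**Proof.** Put $P=P_{\mathcal U}$, and let $u$ be a left singular vector of $G$ with singular value $\sigma>\kappa_4$.

(i) Let $\Pi$ and $P_+$ project onto $G^\top\mathcal U$ and $\mathcal U^+$. Then $PG=PG\Pi$ and $G\Pi=P_+G\Pi$. Hence

$$PG=P(P_+G)\Pi,\qquad P_+^\perp G=P_+^\perp(P^\perp G)\Pi^\perp,$$

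which proves the first two claims. Since $GG^\top Pu\in\mathcal U^+$, we have $\sigma^2P_+^\perp u=P_+^\perp GG^\top P^\perp u$. If $\operatorname{res}(G,\mathcal U)\le\kappa_3$, this gives $\|P_+^\perp u\|\le(\kappa_3/\kappa_4)^2\|P^\perp u\|$. Now use $\kappa_3/\kappa_4\le\nu$ and (9).

(ii) The first claim holds because $PG$ and $P_{\mathcal U'}G$ have the same singular values above $\kappa_0$. Put $P''=P-P_{\mathcal U'}$. Then $\|P''G\|_2\le\kappa_0$ and $P''GG^\top P_{\mathcal U'}=0$, so

$$\sigma^2P''u=P''GG^\top P''u+P''GG^\top P^\perp u .$$

Also $\|P^\perp G\|_2\le\operatorname{res}(G,\mathcal U')\le\kappa_2$. Thus $(\kappa_4^2-\kappa_0^2)\|P''u\|\le\kappa_0\kappa_2\|P^\perp u\|$. Since $\kappa_4^2-\kappa_0^2\ge8h\kappa_0$, we obtain $\|P''u\|\le\frac3{4\gamma}\|P^\perp u\|$. Hence $\|P_{\mathcal U'}^\perp u\|\le\frac2\gamma\|P^\perp u\|$, and (9) applies. $\square$

Now let the subspaces follow Algorithm 2, and put $\zeta_k:=\|G^{k+1}-G^k\|\le(L+L_g)\|\Delta_{k+1}\|$. *Epoch* $j$ consists of the iterations $j\ell\le k<(j+1)\ell$. We use the following terms.

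- An epoch is *deficient* if $\|\widehat G\|_2>\kappa_2$ at its start.
- A deficient epoch is *successful* if $y\ne0$ and $\|\widehat G^\top y\|\ge\kappa_1\|y\|$.
- An epoch is *regular* if it is not deficient and its $\zeta_k$ sum to at most $h$.

Put $\upsilon_j=0$ if epoch $j$ is not deficient, $\upsilon_j=-2$ if it is successful, and $\upsilon_j=1$ otherwise. Define

$$\Theta_j:=\sup_{j'\ge j}\sum_{j\le i<j'}\upsilon_i\ge0 .$$

Let $\mathcal F_j$ be the $\sigma$-field generated by everything determined before $z_j$ is drawn.

**Lemma 6.** $\mathbb P(\Theta_j\ge x\mid\mathcal F_j)\le(2/3)^x$ *for all $x\ge0$.*

**Proof.** Condition on $\mathcal F_j$ and suppose that epoch $j$ is deficient. Let $u$ be a leading left singular vector of $\widehat G$, and put $b_i=z_j^\top(\widehat G\widehat G^\top)^iz_j$. Almost surely all $b_i$ are positive. By the Cauchy–Schwarz inequality, $b_{i+1}/b_i$ is nondecreasing. Hence

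$$\frac{\|\widehat G^\top y\|^2}{\|y\|^2}=\frac{b_{2\ell+1}}{b_{2\ell}}\ge\Big(\frac{b_{2\ell}}{b_0}\Big)^{1/(2\ell)}\ge\|\widehat G\|_2^2\Big(\frac{\langle z_j,u\rangle^2}{\|z_j\|^2}\Big)^{1/(2\ell)}.$$

Each of the events $|\langle z_j,u\rangle|<1/4$ and $\|z_j\|^2>4m$ has probability at most $1/4$. Outside them, the last fraction is at least $1/(64m)\ge\nu^{4\ell}$. Since $\nu\kappa_2\ge\kappa_1$, the epoch is successful with probability at least $1/2$.

Because $\frac12\cdot\frac32+\frac12\cdot\frac49<1$, it follows that $\mathbb E[(3/2)^{\upsilon_j}\mid\mathcal F_j]\le1$. The products $\prod_{j\le i<j'}(3/2)^{\upsilon_i}$ thus form a nonnegative supermartingale starting at $1$. Its maximal inequality gives the claim. $\square$

Define $\Gamma:=\max\{\|\mathcal T_{\kappa_0}(G(X))\|:\Psi(X)\le\Psi(X^0)\}$. It bounds both $\operatorname{err}(G^k,\cdot)$ and $J(G^k,\cdot)$. Put $e_k:=\operatorname{err}(G^k,\mathcal U_k)$. Since $\mathcal S_k\supseteq\mathcal U_{k+1}$, Lemma 4 gives

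$$s_{k+1}\le9\gamma^{-1}\omega_{k+1}+42\gamma^{-2}e_{k+1}.\tag{10}$$

**Lemma 7** (Cumulative relative error). *Let $t=j\ell$.*

*(i) If $k\ge t$ and all epochs that meet $[t,k]$ are regular, then*

$$e_{k+1}\le\frac2\gamma\Big(\nu^{k+1-t}\Gamma+\sum_{i=t}^k\nu^{k-i}\zeta_i\Big).\tag{11}$$

*(ii) Let $N>t$ be a multiple of $\ell$, and put $\Lambda:=\sum_{k=t}^N\|\Delta_k\|$. Then at most $C(1+\Theta_j+\Lambda)$ epochs in $[t,N)$ are irregular. For every $\varepsilon\in(0,\infty]$,*

$$\sum_{k=t+1}^N\min\{s_k,\varepsilon\}\le C\big(1+\ell\min\{\varepsilon,1\}\big)(1+\Theta_j+\Lambda).\tag{12}$$

*Here $C$ depends only on $\Gamma,\lambda,\gamma,L,L_g$ and the parameters of Algorithm 1.*

**Proof.** (i) At the start of a regular epoch, $\operatorname{res}(G^k,\mathcal V_k)\le\kappa_2$. By Lemma 5(i), this quantity grows by at most $\zeta_k$ per iteration within the epoch. It therefore stays at most $\kappa_3$. Lemma 5 now yields

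$$e_{k+1}\le K_k\nu^2e_k+\zeta_k,$$

where $K_k=2/\gamma$ if $\ell\mid k$, and $K_k=1$ otherwise. Since $2/\gamma\le\nu^{-\ell}$, a product of $i$ consecutive factors $K_k\nu^2$ is at most $(2/\gamma)^{1+i/\ell}\nu^{2i}\le(2/\gamma)\nu^i$. Unrolling the recursion gives (11).

(ii) At the start of a successful epoch, normalize $y$. It is orthogonal to $\mathcal U'$, and $y^\top G^k=y^\top\widehat G$. For every $M\in\kappa_0\mathbb B$,

$$\|P_{\mathcal V_k}G^k-M\|^2\ge\|P_{\mathcal U'}(G^k-M)\|^2+\|y^\top(G^k-M)\|^2\ge J(G^k,\mathcal U')^2+(\kappa_1-\kappa_0)^2.$$

So the probe raises $J^2$ by at least $h^2$. No operation of Algorithm 2 decreases $J$, by Lemma 5. Replacing $G^k$ by $G^{k+1}$ decreases $J^2$ by at most $2\Gamma\zeta_k$. Since $0\le J\le\Gamma$, the number $n_1$ of successful epochs in $[t,N)$ satisfies

$$h^2n_1\le\Gamma^2+2\Gamma(L+L_g)\Lambda .$$

By the definition of $\Theta_j$, at most $\Theta_j+3n_1$ of the epochs are deficient. At most $(L+L_g)\Lambda/h$ of them have $\sum\zeta_k>h$. This proves the bound on the number $n_2$ of irregular epochs.

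The regular epochs form at most $n_2+1$ consecutive runs. Summing (11) over these runs gives

$$\sum_{k\text{ in regular epochs}}e_{k+1}\le12\gamma^{-2}\big((n_2+1)\Gamma+(L+L_g)\Lambda\big).$$

At each of the other $n_2\ell$ iterations, (10) gives

$$\min\{s_{k+1},\varepsilon\}\le9\gamma^{-1}\omega_{k+1}+\min\{42\gamma^{-2}\Gamma,\varepsilon\}.$$

Finally, $\sum_{k=t+1}^N\omega_k\le2c_2\Lambda$. These estimates and (10) give (12). $\square$

**Theorem 1.** *Let Assumption 1 hold, and let Algorithm 1 use the guarded rule. Below, $C$ depends only on $\Psi(X^0)-\min\Psi$ and the quantities listed in Lemma 7.*

*(i) Almost surely, every cluster point of $\{X^k\}$ is critical.*

*(ii) For every $\varepsilon>0$, some $k\le C(\varepsilon^{-2}+\ell^2+\Theta_0^2)$ satisfies $s_k\le\varepsilon$. Here $\mathbb P(\Theta_0\ge x)\le(2/3)^x$.*

*(iii) Suppose that the rule is minimal and that each $G^k$ has at most $\bar q$ singular values above $(1-\gamma)\lambda$. Then $\sum_{k=1}^N\dim\mathcal S_k\le(2\bar q+1)N+C$ for all $N$.*

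**Proof.** (i) For an open ball $O$, let $\mathcal A_j$ be the event $\{X^{j\ell}\in O,\ \Theta_j=0\}$. As $\Theta_j$ is integer-valued or infinite, Lemma 6 gives, for $j\ge j_0$,

$$\mathbb P\Big(\bigcup_{i\ge j_0}\mathcal A_i\ \Big|\ \mathcal F_j\Big)\ge\tfrac13\mathbf 1\{X^{j\ell}\in O\}.$$

By Lévy's zero–one law, the left side tends almost surely to the indicator of the union. Therefore, almost surely, if $X^{j\ell}\in O$ infinitely often, then $\mathcal A_j$ occurs infinitely often. This holds simultaneously for a countable base of balls.

Let $\bar X$ be a cluster point. Since $\Delta_k\to0$, it is also a cluster point of $\{X^{j\ell}\}$. So there are $j_i\to\infty$ with $X^{j_i\ell}\to\bar X$ and $\Theta_{j_i}=0$. Fix an integer $M\ge1$, and apply (12) with $\varepsilon=\infty$, $t=j_i\ell$ and $N=t+M\ell$. As $i\to\infty$, we have $\Lambda\to0$ and all iterates in this window tend to $\bar X$. Lower semicontinuity gives $M\ell\,s(\bar X)\le C(1+\ell)$. Since $M$ is arbitrary, $s(\bar X)=0$.

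(ii) Suppose that $s_k>\varepsilon$ for $1\le k\le N$, where $N$ is a positive multiple of $\ell$. With $t=0$, (6) gives $\Lambda\le C\sqrt N$. So (12) gives $N\le C(\varepsilon^{-1}+\ell)(\Theta_0+\sqrt N)$. Young's inequality yields $N\le C(\varepsilon^{-2}+\ell^2+\Theta_0^2)$, after enlarging $C$. Adding one more epoch proves the claim.

(iii) Each truncation leaves at most $\bar q$ vectors, so $\dim\mathcal U_{k+1}\le\bar q+1$. Lemma 3(i) gives $\operatorname{rank}X^k\le\bar q+\omega_k^2/(\gamma\lambda)^2$ for $k\ge1$, and $\sum_k\omega_k^2\le C$ by (6). $\square$

### 4.3. Global Convergence and Convergence Rates

We say that *the KL rates hold*, with exponent $\theta$ and factor $\chi\in(0,1)$, if

$$|\Psi(X^k)-\Psi_*|+|E_k-\Psi_*|=\begin{cases}O(\chi^k),&\theta\le\frac12,\\O\big(k^{-\frac1{2\theta-1}}\big),&\theta>\frac12,\end{cases}\qquad\|X^k-X^*\|=\begin{cases}O(\chi^{k/2}),&\theta\le\frac12,\\O\big(k^{-\frac{1-\theta}{2\theta-1}}\big),&\theta>\frac12.\end{cases}$$

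The next lemma adapts the standard KL arguments [14,15] to cumulative and delayed error bounds. Splitting the indices into two classes to handle nonmonotonicity is an idea also used in [4].

**Lemma 8.** *Consider a run of Algorithm 1.*

*(i) Let $v_k\ge0$ and $\varphi\in\Phi_\eta$ satisfy $\varphi'(\Psi(X^k)-\Psi_*)v_k\ge1$ for all large $k$ with $\Psi(X^k)>\Psi_*$. Suppose that, for some $C'$ and infinitely many $N$,*

$$\sum_{k=1}^Nv_k\le C'\Big(1+\sum_{k=0}^N\xi_k\Big).$$

*Then $\sum_k\|\Delta_k\|<\infty$.*

*(ii) Suppose that $X^k\to X^*$ and that $\Psi$ has KL exponent $\theta$ and constant $\rho$ at $X^*$. Let $\bar\nu\in(0,1)$ and $b>0$. Suppose that numbers $M_k\ge0$ satisfy, for all large $k$,*

$$M_{k+1}=\bar\nu M_k+\xi_k^2,\qquad s_{k+1}^2\le bM_{k+1}.$$

*Then the KL rates hold with $\chi=1-\dfrac{1-\bar\nu}{2(a+\rho^2b)}$.*

**Proof.** Put $r_k=R_k-\Psi_*$, so that $\xi_k^2=r_k-r_{k+1}$.

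(i) Fix $\varepsilon>0$, and let $k$ be large with $r_k>0$. If $a\xi_k^2\ge r_k/2$, then

$$\xi_k\le\sqrt{2a}\,\frac{r_k-r_{k+1}}{\sqrt{r_k}}\le2\sqrt{2a}\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big).$$

Otherwise, (6) gives $\Psi(X^{k+1})-\Psi_*>r_k/2$, so $\varphi'(r_k/2)v_{k+1}\ge1$. By concavity,

$$\xi_k^2\le2v_{k+1}\big(\varphi(r_k/2)-\varphi(r_{k+1}/2)\big).$$

Put $\phi(r)=2\sqrt{2ar}+\varphi(r/2)/(2\varepsilon)$. In both cases,

$$\xi_k\le\varepsilon v_{k+1}+\phi(r_k)-\phi(r_{k+1}),$$

and this is trivial when $r_k=0$. Choose $\varepsilon=1/(2C')$ and sum up to $k=N-1$. As $\{\xi_k\}$ is bounded, we obtain

$$\sum_{k\le N}\xi_k\le C''+\tfrac12\sum_{k\le N}\xi_k$$

for infinitely many $N$, with $C''$ independent of $N$. Hence $\sum\xi_k<\infty$, and (6) applies.

(ii) Take $k$ large, and put $\mathcal L_k=r_k+M_k/2$ and $m_k=\xi_k^2+M_k$. Then

$$\mathcal L_k-\mathcal L_{k+1}=\tfrac12\xi_k^2+\tfrac12(1-\bar\nu)M_k\ge\tfrac12(1-\bar\nu)m_k,\tag{13}$$

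so $m_k\to0$. The KL inequality gives $\Psi(X^{k+1})-\Psi_*\le(\rho s_{k+1})^{1/\theta}$. Together with (6) and $M_{k+1}\le m_k$, it yields

$$\mathcal L_k\le am_k+(\rho^2bm_k)^{1/(2\theta)}.\tag{14}$$

Again by (6),

$$-ar_k\le\Psi(X^{k+1})-\Psi_*\le E_{k+1}-\Psi_*\le r_k,\qquad\|X^k-X^*\|\le c_1\sum_{i\ge k}\xi_i .$$

It therefore suffices to bound $\mathcal L_k$ and these tail sums.

If $\theta\le1/2$, then (14) gives $\mathcal L_k\le(a+\rho^2b)m_k$ for large $k$. By (13), $\mathcal L_{k+1}\le\chi\mathcal L_k$. Since $\xi_k\le\sqrt{\mathcal L_k}$, the rates follow.

If $\theta>1/2$, we may assume that all $\mathcal L_k$ are positive. By (13) and (14), $\mathcal L_k^{2\theta}\le C'(\mathcal L_k-\mathcal L_{k+1})$ for some $C'$. The convexity of $x^{1-2\theta}$ gives $\mathcal L_{k+1}^{1-2\theta}-\mathcal L_k^{1-2\theta}\ge(2\theta-1)/C'$. Hence $\mathcal L_k=O(k^{-1/(2\theta-1)})$. Moreover,

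$$\xi_k\le\sqrt{2(\mathcal L_k-\mathcal L_{k+1})}\le\sqrt{2C'}\,\frac{\mathcal L_k-\mathcal L_{k+1}}{\mathcal L_k^\theta}\le\frac{\sqrt{2C'}}{1-\theta}\big(\mathcal L_k^{1-\theta}-\mathcal L_{k+1}^{1-\theta}\big).$$

Summation gives the rate for the iterates. $\square$

**Theorem 2.** *Let Assumption 1 hold, let $\Psi$ be a KL function, and let Algorithm 1 use the guarded rule. Then the following hold almost surely.*

*(i) $\sum_k\|X^{k+1}-X^k\|<\infty$, and $\{X^k\}$ converges to a critical point $X^*$ of $\Psi$.*

*(ii) If $\Psi$ has KL exponent $\theta\in(0,1)$ and constant $\rho$ at $X^*$, then the KL rates hold with*

$$\chi\le1-\frac{c\,\gamma^8}{1+\rho^2}.$$

*The constant $c$ depends only on $L$, $L_g$ and the parameters of Algorithm 1. The constants hidden in $O(\cdot)$ may depend on the problem and on the run.*

*(iii) If the rule is minimal, then $\dim\mathcal S_k\le2q_*+1$ for all large $k$, where*

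$$q_*:=\#\{i:\sigma_i(G(X^*))\ge(1-\gamma)\lambda\}.$$

**Proof.** Work on the event $\Theta_0<\infty$, which has probability one.

(i) The cluster set of $\{X^k\}$ is compact, and $\Psi=\Psi_*$ on it. Lemma 1 provides the KL inequality required in Lemma 8(i) for $v_k=s_k$. The cumulative bound required there follows from (6) and (12), with $t=0$ and $\varepsilon=\infty$. So the sequence has finite length and a limit $X^*$. Now (12) gives $\sum_ks_k<\infty$, whence $s(X^*)=0$.

(ii) By (i) and Lemma 7(ii), only finitely many epochs are irregular. Let $t$ be the start of an epoch after all of them. Combine (6), (10) and (11), and recall that $\nu\ge5/6$. For $k>t$ we obtain

$$s_{k+1}\le c_3\gamma^{-3}\Big(\nu^{k+1-t}\Gamma+\sum_{i=t}^k\nu^{k-i}\xi_i\Big).$$

Put $M_t=\Gamma^2$ and $M_{k+1}=\nu M_k+\xi_k^2$. The powers of $\nu$ above sum to at most $6/\gamma$. The Cauchy–Schwarz inequality therefore gives $s_{k+1}^2\le6c_3^2\gamma^{-7}M_{k+1}$. Apply Lemma 8(ii) with $\bar\nu=\nu$ and $b=6c_3^2\gamma^{-7}$.

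(iii) For large $k$, at most $q_*$ singular values of $G^k$ exceed $\kappa_0$. From the next truncation onwards, $\dim\mathcal U_{k+1}\le q_*+1$. Since $\omega_k\to0$, Lemma 3(i) gives $\operatorname{rank}X^k\le q_*$ for large $k$. $\square$

**Remark 2.** Theorem 2 contains [1, Theorem 2]. The choice $\mathcal S_k=\mathbb R^m$ is allowed by Algorithm 2 and gives PIRNNE-LS. The iterates then do not depend on the probes, so the conclusions are deterministic.

The hypothesis of [1] is the KL property of the potential $\Psi(X)+\frac\delta{4\mu}\|X-X'\|^2$. Restricting its KL inequality to $X'=X$ gives the KL property of $\Psi$ with the same $\varphi$. The value $\delta=0$, also allowed in [1], is covered whenever the line search terminates, because $\delta>0$ was used only for termination.

**Remark 3.** Let $X^*=U\Sigma V^\top$ be a compact SVD. Criticality gives

$$G(X^*)=\lambda UV^\top-(I-UU^\top)\nabla f(X^*)(I-VV^\top).$$

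So $q_*$ is $\operatorname{rank}X^*$ plus the number of singular values of the last term in the guard band. These may equal $\lambda$, so *strict complementarity*, meaning $\sigma_i(G(X^*))<\lambda$ for all $i>\operatorname{rank}X^*$, is not needed. If many singular values lie in the band, then $q_*$ is large and the reduction saves little.

For convergence alone, the guard band can be dispensed with when the data are definable. The proof uses the classical factorized form of the nuclear norm (see [10]), but only as an analytical tool.

**Theorem 3.** *Let Assumption 1 hold, and let $f$ and $g$ be definable in a common o-minimal structure on the real field. Let Algorithm 1 use any subspaces such that*

$$\mathcal S_k\supseteq\operatorname{range}X^k+\operatorname{range}\big(\nabla f(X^k)(X^k)^\top\big).\tag{15}$$

*(i) The sequence $\{X^k\}$ has finite length and converges to some $X^*$.*

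*(ii) The limit is critical if $\liminf_k\operatorname{dist}(y,\mathcal S_k)=0$ for every $y\in\mathbb R^m$. This holds almost surely if each $\mathcal S_k$ contains a fresh standard Gaussian vector, which is possible with $\dim\mathcal S_k\le2\operatorname{rank}X^k+1$.*

*(iii) If $X^*$ is critical and strictly complementary, and $\Psi$ has KL exponent $\theta\in(0,1)$ there, then the KL rates hold for some $\chi<1$.*

**Proof.** Here $C$ denotes constants that may depend on the run but not on $k$.

(i) On $\mathbb R^{m\times m}\times\mathbb R^{n\times m}$, define

$$\widetilde\Psi(A,B):=f(AB^\top)-H(AB^\top)+\tfrac\lambda2(\|A\|^2+\|B\|^2)\ \ge\ \Psi(AB^\top).$$

This function is definable and has a locally Lipschitz gradient. Take a thin SVD $X^k=U\Sigma V^\top$, and put $A_k=U\Sigma^{1/2}$ and $B_k=V\Sigma^{1/2}$. These factors are bounded, $\widetilde\Psi(A_k,B_k)=\Psi(X^k)$, and

$$\nabla\widetilde\Psi(A_k,B_k)=\big(\lambda A_k-G^kB_k,\ \lambda B_k-(G^k)^\top A_k\big).$$

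Let $v_k$ be the norm of this gradient. Since $\operatorname{range}\nabla H(X^k)\subseteq\operatorname{range}X^k$, condition (15) puts the columns of $A_k$ and $G^kB_k$ in $\mathcal S_k$.

For $\varepsilon\in(0,1]$, put $(A',B')=(A_k,B_k)-\varepsilon\nabla\widetilde\Psi(A_k,B_k)$ and $X'=A'B'^\top$. Then $\operatorname{range}X'\subseteq\mathcal S_k$. With $C$ independent of $\varepsilon$,

$$\|X'-X^k\|\le C\varepsilon v_k,\qquad\Psi(X')\le\Psi(X^k)-(\varepsilon-C\varepsilon^2)v_k^2 .$$

Combine $\mathcal M_k(X^{k+1})\le\mathcal M_k(X')$ with (5) at both points. For a small fixed $\varepsilon$, this gives

$$\tfrac\varepsilon2v_k^2\le\Psi(X^k)-\Psi(X^{k+1})+2c_0\big(\|\Delta_{k+1}\|^2+\|\Delta_k\|^2\big).$$

Since $\Psi(X^k)\le R_k$, (6) yields $v_k\le C(\xi_k+\xi_{k-1})$ for $k\ge1$. Apply Lemma 1 to $\widetilde\Psi$ on the cluster set of $\{(A_k,B_k)\}$, where $\widetilde\Psi=\Psi_*$. Then Lemma 8(i) gives finite length.

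(ii) Put $G^*=G(X^*)$. By (7) and $P_kX^{k+1}=X^{k+1}$,

$$\langle G^{k+1},X^{k+1}\rangle=\lambda\|X^{k+1}\|_*+o(1),\qquad\|P_kG^*\|_2\le\lambda+o(1).$$

The first relation gives $\langle G^*,X^*\rangle=\lambda\|X^*\|_*$. The second gives, for each unit vector $y$,

$$\|(G^*)^\top y\|\le\lambda+o(1)+\|G^*\|_2\operatorname{dist}(y,\mathcal S_k).$$

Hence $\|G^*\|_2\le\lambda$, and $X^*$ is critical. The claim on Gaussian vectors holds because, almost surely, every tail of an independent Gaussian sequence is dense.

(iii) Put $r_*=\operatorname{rank}X^*$. Choose $\kappa<\lambda$ larger than every $\sigma_i(G^*)$ with $i>r_*$. Lemma 3(i) and the lower semicontinuity of the rank give $\operatorname{rank}X^k=r_*$ for large $k$.

The nonzero singular values of $X^k$ are then bounded away from zero, and the projectors onto its row and column spaces converge. Strict complementarity implies $\|G_\perp^{k+1}\|_2<\lambda$ for large $k$. Since $P_k^\perp G^k(X^k)^\top=0$ by (15), we have, with $V$ as in Lemma 3,

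$$\|P_k^\perp G^{k+1}V\|\le C\|P_k^\perp G^{k+1}(X^{k+1})^\top\|\le C\|G^{k+1}(X^{k+1})^\top-G^k(X^k)^\top\|\le C\|\Delta_{k+1}\|.$$

Thus (8) and (6) give $s_{k+1}^2\le C(\xi_k^2+\xi_{k-1}^2)$. Apply Lemma 8(ii) with $\bar\nu=1/2$ and $M_0=0$. $\square$

The Gaussian column in Theorem 3(ii) gives a qualitative guarantee only. The quantitative bound of Theorem 1(ii) relies on the probe of Algorithm 2.

## 5. An Example

We show that strict complementarity cannot be dropped from Theorem 3(iii). Let $m=n=2$ and $g(t)=t$. Let $f$ be a semialgebraic $C^2$ function that equals $\|X\|^2$ outside a large ball, and that near the origin equals

$$-\operatorname{tr}X-X_{11}X_{22}+\tfrac13X_{11}^3 .$$

The standing assumptions hold. Near the origin,

$$G(X)=\operatorname{diag}(1+X_{22}-X_{11}^2,\ 1+X_{11}).$$

So $X^*=0$ is critical but not strictly complementary.

The KL exponent at $0$ is $1/2$. To see this, let $W\in\partial\Psi(X)$ with $X$ near $0$, and put $S=W+G(X)\in\partial\|X\|_*$. From $S_{11}\le1$ and $S_{22}\le1$ we get $\operatorname{tr}X\le2\|W\|+\|X\|^2$. Also

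$$\|X\|\le\|X\|_*=\langle S,X\rangle=\operatorname{tr}X+\langle W,X\rangle+O(\|X\|^2).$$

Thus $\|X\|\le4\|W\|$ near $0$, and $\Psi(X)=\langle W,X\rangle+O(\|X\|^2)=O(\|W\|^2)$.

Now take $\alpha_k=\beta_k=0$, $\mu_k=\mu_{\min}=:\mu$ and $\mathcal S_k=\operatorname{span}\{(1,0)^\top\}$. Start at $X^0=\operatorname{diag}(x_0,0)$ with $x_0>0$ small. Every first trial is accepted, by the proof of Lemma 2. Condition (15) holds, and $X^k=\operatorname{diag}(x_k,0)$ with

$$x_{k+1}=x_k-\mu x_k^2 .$$

Hence $X^k\to0$ and $\|X^k\|\sim1/(\mu k)$, which is not a linear rate. The subspace misses the singular value $1+x_k>\lambda$ of $G^k$. Under the guarded rule, Theorem 2 shows that sublinear convergence to this point has probability zero.

## 6. Conclusions

The convergence theory of PIRNNE-LS does not need exact leading singular vectors. For coercive definable problems, subspaces of dimension at most $2\operatorname{rank}X^k+1$ give almost sure convergence to a critical point. For coercive KL problems, the guarded rule preserves all the KL rates without strict complementarity, and its linear factor involves no spectral gap. We have not optimized the power of $\gamma$ in that factor, and we report no numerical experiments. Penalties with $g'(0)=\infty$ are outside our analysis.
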